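\documentclass[a4paper,11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{amssymb}

\newcommand{\R}{{\mathbf R}}
\newcommand{\Z}{{\mathbf Z}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\car}{{\mathbf 1}}
\newcommand{\T}{{\mathcal T}_c}
\newcommand{\I}{{\mathcal I}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\Lip}{{\mathcal L}}
\newcommand{\Sm}{{\mathcal S}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{Kantorovich potentials for stationary point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a regular finite point process, the optimal map for the quadratic
cost derives from a $c$-concave potential. We determine how far the
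existence of a potential extends to infinite processes. A stationary
ergodic point process on $\R^k$ has a measurable potential for every
target at finite Wasserstein distance if and only if it satisfies a
Poincar\'e inequality, the variance being conditioned on the events
invariant under moves of finite cost. When this inequality fails, a
generic small perturbation of the process has no potential. This
happens for the homogeneous Poisson process, for determinantal
processes with a nonzero translation invariant Hermitian kernel, and
for every stationary tail trivial process of finite positive
intensity on the line. It does not happen for the Ginibre process.
\end{abstract}
\maketitle

\section{Introduction}

Brenier's theorem says two things about the quadratic transportation
problem on $\R^n$: the optimal measure is induced by a map, and this
map is the gradient of a convex function (see \cite{Vil03}). The
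second statement is the one from which inequalities are usually
derived. Both hold on the Wiener space, by a theorem of Feyel and
\"Ust\"unel \cite{FU04}, although the cost there is infinite for almost
every pair of paths.

Decreusefond \cite{Dec08} studied the same problem for point processes
on $\R^k$. The cost $c$ between two configurations is half the sum of
the squared displacements in a best matching of their points. For
regular finite processes in a compact set, he characterized the
finiteness of the Wasserstein distance and showed that the optimal map
sends each point $x$ of a configuration $\eta$ to
$x-\nabla^\Gamma_xF(\eta)$, for a $c$-concave function $F$. For
infinite processes, he obtained the existence and uniqueness of the
map. The gradient form, announced in his abstract without restriction,
is not established in that case, and the search for a finiteness
criterion is left open.

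Later work on this distance deals with curvature \cite{EH15} and with
transport inequalities \cite{GHP21}. The general theory of duality
provides potentials when the cost is almost surely finite under the
product of the marginals \cite{BS11}, an assumption which is not
available here. Without it, potentials are known to be missing for
certain costs designed for the purpose \cite{AP03,BS11,BLS12}. As far
as we know, the question has not been decided for the matching cost,
even when the source is a Poisson process.

Our aim is to show that the gradient form is false in general, and to
find exactly when potentials exist. For a stationary ergodic process
$\mu$, Theorem \ref{thm:main} states that three properties are
equivalent: every target at finite distance has a measurable
potential; every bounded density with respect to $\mu$ is at finite
distance; and $\mu$ satisfies a Poincar\'e inequality for
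$\nabla^\Gamma$. The last two are understood conditionally on the
events invariant under moves of finite cost, and this conditioning
disappears if $\mu$ is tail trivial. Thus, for stationary ergodic
processes, the two questions left by \cite{Dec08} have the same
answer. There is no intermediate case. Either the potential can always
be taken square integrable, or it does not exist, even as a measurable
function, for a generic small perturbation of $\mu$.

The Poincar\'e inequality is a severe restriction. For a stationary
ergodic process of finite positive intensity, the existence of
potentials for all targets forces number rigidity in dimensions one
and two. If the process is also tail trivial, it forces a strong form
of hyperuniformity, and it is impossible on the line. The Ginibre
process does have potentials, because of the spectral gap recently
found by Suzuki \cite{Suz26} and Chafa\"\i{} \cite{Cha26}.

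The proof goes through a qualitative concentration property. It is
weaker than the compactness property called concentration in
\cite{GSV26}, which is shown there to fail for the Poisson process on
the line, but also for the Wiener space. To pass from concentration to
the Poincar\'e inequality, we adapt an idea of Gozlan, Roberto and
Samson \cite{GRS15}, who treated product measures. Distant translates
take the place of their independent copies.

Section \ref{sec:prelim} fixes the notation. In Section
\ref{sec:pot}, where $\mu$ is arbitrary, we construct the targets
without potentials. Section \ref{sec:stat} contains the main theorem
and an explicit Poisson example. Section \ref{sec:tail} draws the
consequences for the usual stationary processes.

\section{Preliminaries}
\label{sec:prelim}

Let $X=\R^k$ and let $\Lambda_r$ be the closed ball of radius $r$
centered at $0$. We denote by $\Gamma$ the Polish space of integer
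valued Radon measures on $X$, with the vague topology, and we write
$\eta(\varphi)=\int\varphi\dd\eta$. A matching of $\eta$ and $\omega$
is a pair of labellings $\eta=\sum_i\varepsilon_{x_i}$,
$\omega=\sum_i\varepsilon_{y_i}$ by the same index set. We put
\[
 d(\eta,\omega)^2=\inf\sum_i\|x_i-y_i\|^2\in[0,+\infty],
 \qquad c=\tfrac12\,d^2 .
\]
The function $d$ is a lower semicontinuous extended distance, and the
infimum is attained when it is finite \cite{RS99}. On $\Gamma$, the
word Lipschitz refers to $d$, whereas topological words refer to the
vague topology. If $A$ is compact, then $d(\cdot,A)$ is lower
semicontinuous.

For probability measures $\mu,\nu$ on $\Gamma$, let $\Sigma(\mu,\nu)$
be the set of their couplings, and
\[
 \T(\mu,\nu)=\min_{\gamma\in\Sigma(\mu,\nu)}\int c\dd\gamma,
 \qquad W=\sqrt{2\T}.
\]
Then $W$ satisfies the triangle inequality, and
\begin{equation}\label{eq:lip}
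 \Bigl|\int f\dd\nu-\int f\dd\mu\Bigr|\le \ell\,W(\mu,\nu)
\end{equation}
for every bounded Borel $\ell$-Lipschitz function $f$.

\begin{defn}
A pair of Borel functions $F,G:\Gamma\to[-\infty,+\infty)$ is
admissible if $F(\eta)+G(\omega)\le c(\eta,\omega)$ for all
$\eta,\omega$. When $W(\mu,\nu)$ is finite, it is a pair of potentials
for $(\mu,\nu)$ if equality holds $\gamma$-a.s.\ for some optimal
$\gamma$.
\end{defn}

No integrability is required. Potentials exist if and only if an
optimal measure is concentrated on the $c$-super-gradient
\[
 \{(\eta,\omega):\ c(\eta,\omega)<\infty,\
 F(\zeta)-F(\eta)\le c(\zeta,\omega)-c(\eta,\omega)\text{ for all }\zeta\}
\]
of a $\mu$-measurable, a.s.\ finite, $c$-concave function $F$. To go
from one formulation to the other, take $c$-transforms such as
$\inf_\omega(c(\cdot,\omega)-G(\omega))$, which are universally
measurable, and assign the value $-\infty$ on null sets.

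By Kantorovich duality \cite[Theorem 1.3]{Vil03}, $\T(\mu,\nu)$ is the
supremum of $\int F\dd\mu+\int G\dd\nu$ over bounded admissible pairs,
and continuous pairs suffice. In particular $\T(\mu,\cdot)$ is convex
and lower semicontinuous. We call a bounded admissible pair
$\epsilon$-optimal if it comes within $\epsilon$ of this supremum. We
also use Kellerer's theorem \cite[Proposition 3.3]{Kel84}: for a Borel
set $S\subset\Gamma\times\Gamma$,
\begin{equation}\label{eq:kellerer}
 \sup_{\gamma\in\Sigma(\mu,\mu)}\gamma(S)
 =\inf\{\mu(U)+\mu(V):\ S\subset(U\times\Gamma)\cup(\Gamma\times V)\},
\end{equation}
where $U$ and $V$ are Borel sets.

From now on $\mu$ is fixed. Unless otherwise stated, expectations
$\E$, variances and norms $\|\cdot\|_p$ refer to $\mu$. A density is a
function $L\ge0$ with $\E L=1$, and we abbreviate $W(\mu,L\mu)$ to
$W(L)$.

Let $\I$ be the $\sigma$-field of the Borel sets which are unions of
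classes of the equivalence relation $\{d<\infty\}$. An $\I$-measurable
function is constant on each class. Hence, if it is bounded, it can be
subtracted from $F$ and added to $G$ without affecting admissibility
or $\epsilon$-optimality. Two measures at finite distance agree on
$\I$, so that $W(L)<\infty$ requires $\E[L\,|\,\I]=1$. For finite
processes, $\I$ is generated by $\eta(X)$ up to null sets, and this is
the condition on the number of points found in \cite{Dec08}.

\begin{defn}
For Borel sets $A,B\subset\Gamma$ and $R>0$, set
\begin{gather*}
 m(A,B)=\E\bigl[\mu(A\,|\,\I)\wedge\mu(B\,|\,\I)\bigr],\\
 \alpha(R)=\sup\{m(A,B):\ d>R\text{ on }A\times B\}.
\end{gather*}
We say that $\mu$ has the concentration property if $\alpha(R)\to0$ as
$R\to\infty$.
\end{defn}

Removing a set of measure $\epsilon$ from $A$ or from $B$ lowers
$m(A,B)$ by at most $\epsilon$. Hence compact sets suffice in the
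definition of $\alpha$.

\begin{lemma}\label{lem:dev}
Let $S$ be a Borel function of which $0$ is a conditional median given
$\I$, and let $M\ge0$. Assume that $S(\omega)\le S(\eta)+M$ whenever
$\eta\in A$ and $d(\eta,\omega)\le R$. Then
$\mu(|S|>M)\le2\alpha(R)+2\mu(A^c)$.
\end{lemma}

\begin{proof}
Since $\mu(S>M\,|\,\I)\le1/2\le\mu(S\le0\,|\,\I)$, we have
\begin{align*}
 \mu(S>M)&=m(\{S\le0\},\{S>M\})\\
 &\le m(\{S\le0\}\cap A,\{S>M\})+\mu(A^c)\le\alpha(R)+\mu(A^c).
\end{align*}
For the lower tail, use the sets $\{S<-M\}\cap A$ and $\{S\ge0\}$.
\end{proof}

\section{Kantorovich potentials}
\label{sec:pot}

In this section $\mu$ is any probability measure on $\Gamma$. For
$0<\kappa\le1/2$, its small perturbations are described by
\[
 \D_\kappa=\{L\text{ density}:\ \|L-1\|_\infty\le\kappa,\ W(L)\le\kappa\}.
\]
This is a nonempty closed convex subset of $L^\infty(\mu)$, hence a
complete metric space.

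Potentials need not be unique, so it is not enough to exhibit one
divergent candidate. We first find a target with one approximate
potential of large oscillation. We then move a little mass, in such a
way that every potential of every nearby target must oscillate too.
Three lemmas are needed.

\begin{lemma}\label{lem:neck}
Assume that the concentration property fails. There is $a>0$ such
that, for every $R>0$, there are Borel functions
$f,u,v:\Gamma\to[0,1]$ with the following properties.
\begin{enumerate}[i)]
\item $f$ is $R^{-1}$-Lipschitz, $f=0$ on $\{u>0\}$ and $f=1$ on $\{v>0\}$.
\item $u\mu$ and $v\mu$ are the marginals of a measure $\beta$ of mass
$a$ such that $\int d^2\dd\beta<\infty$. In particular $\E[v-u\,|\,\I]=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $0<a<\inf_R\alpha(R)$. Given $R$, choose compact sets $A,B$ with
$d>R$ on $A\times B$ and $m(A,B)>a$. Put $f=1\wedge(d(\cdot,A)/R)$ and
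$S=(A\times B)\cap\{d<\infty\}$.

Suppose that $S\subset(U\times\Gamma)\cup(\Gamma\times V)$. Let $A'$
be a $\sigma$-compact subset of $A\setminus U$ with the same measure.
The set $I=\{d(\cdot,A')<\infty\}$ is a countable union of closed
sets, it belongs to $\I$, and $B\cap I\subset V$. Therefore
\[
 m(A,B)\le\mu(A\setminus I)+\mu(B\cap I)\le\mu(U)+\mu(V).
\]
By \eqref{eq:kellerer}, some $\gamma\in\Sigma(\mu,\mu)$ satisfies
$\gamma(S)>a$. For $n$ large, restrict $\gamma$ to $S\cap\{d\le n\}$
and scale it down to mass $a$. This gives $\beta$, whose marginals are
dominated by $\car_A\mu$ and $\car_B\mu$.
\end{proof}

The next lemma is a version of the Br{\o}ndsted--Rockafellar principle
\cite{BR65}.

\begin{lemma}\label{lem:BR}
Let $L_0$ be a bounded density with $L_0\ge\tau>0$ and $W(L_0)\le1$.
Let $g$ be bounded, Borel and $\ell$-Lipschitz, with $\ell\le1$. There
is a density $L_1$ such that
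\[
 \|L_1-L_0\|_\infty\le\tau,\qquad W(L_1)\le W(L_0)+2\ell,
\]
and such that, for every $\epsilon\in(0,1]$, some $\epsilon$-optimal
pair $(F',G')$ for $(\mu,L_1\mu)$ satisfies $\|G'-g\|_1\le3/\tau$.
\end{lemma}

\begin{proof}
For $L$ in the weak-$*$ compact ball $\{\|L-L_0\|_\infty\le\tau\}$ and
$(F,G)$ bounded and admissible, let
\[
 \Psi(L;F,G)=\E F+\E[(G-g)L].
\]
The supremum over $(F,G)$ is $W(L)^2/2-\E[gL]$ if $\E L=1$, and
$+\infty$ otherwise. It is lower semicontinuous in $L$, so it attains
its finite minimum $V$ at a density $L_1$. The function $\Psi$ is
affine in $L$ and in $(F,G)$, and continuous in $L$. By the minimax
theorem \cite{Fan53}, there is a pair $(F',G')$ such that
\[
 V-\epsilon\le\min_L\Psi(L;F',G')=\Psi(L_0;F',G')-\tau\|G'-g\|_1 .
\]
In particular $\Psi(L_1;F',G')\ge V-\epsilon$, which says that the
pair is $\epsilon$-optimal for $(\mu,L_1\mu)$. With $w_i=W(L_i)$, the
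same display and \eqref{eq:lip} give
\[
 0\le\tau\|G'-g\|_1\le\tfrac12(w_0^2-w_1^2)+\ell(w_0+w_1)+\epsilon .
\]
The right-hand side is at most $\frac12(w_0+\ell)^2+\epsilon\le3$.
Letting $\epsilon\to0$ gives $w_1\le w_0+2\ell$.
\end{proof}

The third lemma compares two potentials through the level sets of
their difference, in the spirit of the uniqueness argument of
\cite{McC95}.

\begin{lemma}\label{lem:comp}
Let $(F,G)$ be potentials for $(\mu,\nu)$ and let $(F',G')$ be
$\epsilon$-optimal for $(\mu,\nu')$, where $W(\mu,\nu')<\infty$. If
$\chi:[-\infty,\infty)\to[0,1]$ is nondecreasing and $1$-Lipschitz,
then
\[
 \int\chi(G-G')\dd\nu\ge\int\chi(G-G')\dd\nu'-\epsilon .
\]
\end{lemma}

\begin{proof}
Glue two optimal measures along $\mu$, to obtain a random triple
$(\eta,\omega,\omega')$ with $F(\eta)+G(\omega)=c(\eta,\omega)$ a.s.
The variable $s=c(\eta,\omega')-F'(\eta)-G'(\omega')$ is nonnegative
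and has mean at most $\epsilon$. Both pairs being admissible,
\[
 (G-G')(\omega)\ge F'(\eta)-F(\eta)\ge(G-G')(\omega')-s .
\]
Apply $\chi$ and integrate.
\end{proof}

\begin{theorem}\label{thm:generic}
Assume that $\mu$ does not have the concentration property, and let
$0<\kappa\le1/2$.
\begin{enumerate}[(a)]
\item The densities $L$ for which $(\mu,L\mu)$ has potentials form a
meagre subset of $\D_\kappa$. In particular, some $L\in\D_\kappa$ has
none.
\item There is a density $L$ with $\|L-1\|_\infty\le\kappa$,
$\E[L\,|\,\I]=1$ and $W(L)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a$ be given by Lemma \ref{lem:neck} and let $\delta=a/5$. For an
integer $K\ge1$, let $\mathcal E_K$ be the set of $L\in\D_\kappa$ for
which there are potentials $(F,G)$ with $\mu(|G|>K)\le\delta$. Since
$L\ge1/2$, a potential $G$ is $\mu$-a.s.\ finite. So (a) follows if
each $\mathcal E_K$ is nowhere dense.

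Let $\mathcal O$ be a nonempty open subset of $\D_\kappa$. Moving one
of its points slightly towards $1$, we find $L_0\in\mathcal O$ with
$W(L_0)<\kappa$ and $\|L_0-1\|_\infty<\kappa$. Choose $\tau>0$ such
that $\|L_0-1\|_\infty+2\tau\le\kappa$ and such that $\mathcal O$
contains every element of $\D_\kappa$ within distance $2\tau$ of
$L_0$. Put
\[
 M=\frac{3}{\tau\delta},\qquad H=2(K+M)+1,
\]
and take $R\ge H$ so large that $W(L_0)+2H/R<\kappa$. Let
$f,u,v,\beta$ be as in Lemma \ref{lem:neck}. Lemma \ref{lem:BR},
applied to $g=Hf$, yields a density $L_1$ with $W(L_1)<\kappa$.

For $0<t\le\tau$, set $L_2=L_1+t(v-u)$. As $L_1\ge tu$, we can move
$tu\mu$ according to $t\beta$ and leave the rest of $L_1\mu$ in place.
Hence $W(L_1\mu,L_2\mu)^2\le t\int d^2\dd\beta$. We fix $t$ so small
that $L_2\in\mathcal O$.

We claim that no $L\in\mathcal E_K$ satisfies
$\|L-L_2\|_\infty\le t\delta$. Suppose that one does, with potentials
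$(F,G)$ as in the definition of $\mathcal E_K$. Take the pair
$(F',G')$ of Lemma \ref{lem:BR} for $\epsilon=t\delta$. By Markov's
inequality, the set
\[
 N=\{|G|>K\}\cup\{|G'-Hf|>M\}
\]
has measure at most $2\delta$. Outside $N$, we have $G-G'\ge-K-M$ on
$\{u>0\}$, and $G-G'\le-K-M-1$ on $\{v>0\}$. Let
$\chi(s)=1\wedge(s+K+M+1)^+$. Since $u+v\le1$, we obtain
$\E[\chi(G-G')(u-v)]\ge a-2\delta$. Therefore
\[
 \E[\chi(G-G')(L-L_1)]\le t\delta-t(a-2\delta)=-2t\delta .
\]
By Lemma \ref{lem:comp}, the left-hand side is at least $-t\delta$.
This contradiction proves the claim, and (a) follows.

For (b), consider the complete space of the $L$ such that
$\|L-1\|_\infty\le\kappa$ and $\E[L\,|\,\I]=1$. The sets $\{W\le K\}$
are closed in this space. If one of them had an interior point, it
would contain some $L_0$ and all the functions $L_0+t(v-u)$, with
$t>0$ independent of $R$. Applying \eqref{eq:lip} to $f$ would give
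$ta\le2K/R$ for all $R$, which is absurd. Baire's theorem gives (b).
\end{proof}

The hypothesis of Theorem \ref{thm:generic} cannot be weakened, as the
next result shows. Its proof rests on the idea, familiar for cocycles
\cite{MS80}, that tightness can replace integrability.

\begin{theorem}\label{thm:converse}
If $\mu$ has the concentration property, then $(\mu,\nu)$ has
potentials whenever $W(\mu,\nu)$ is finite.
\end{theorem}

\begin{proof}
Let $\gamma$ be optimal. Take $2^{-n}$-optimal pairs $(F_n,G_n)$,
normalized so that $0$ is a conditional median of $F_n$ given $\I$.
The functions $s_n(\eta,\omega)=c(\eta,\omega)-F_n(\eta)-G_n(\omega)$
tend to $0$, $\gamma$-a.s. Given $\epsilon>0$, choose $K$ and a
compact subset of $\{d\le K,\ \sup_ns_n\le K\}$ of $\gamma$-measure at
least $1-\epsilon$. If $(\eta,\omega)$ belongs to this subset and
$d(\eta,\eta')\le R$, then
\[
 F_n(\eta')\le c(\eta',\omega)-G_n(\omega)\le F_n(\eta)+M,
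 \qquad M=K+\tfrac12(K+R)^2 .
\]
Lemma \ref{lem:dev} gives $\mu(|F_n|>M)\le2\alpha(R)+2\epsilon$ for
all $n$. Thus $(F_n)$ is tight.

By Koml\'os' theorem \cite{Kom67} and a diagonal extraction, we may
assume that, for every integer $j$, the Ces\`aro means of
$\car_{\{|F_n|>j\}}$ converge a.s.\ to a limit $p_j$. By tightness,
$p_j$ decreases to $0$ a.s. Let $\bar F_N(\eta)$ be the median of the
$2N+1$ numbers $F_n(\eta)$, $N\le n\le3N$, and define $\bar G_N$
likewise. Where $p_j<1/2$, we have $|\bar F_N|\le j$ for $N$ large.
Hence $F=\liminf\bar F_N$ is a.s.\ finite. The median is monotone and
commutes with the maps $s\mapsto b-s$, so that, on $\{c<\infty\}$,
\[
 c(\eta,\omega)-\sup_{n\ge N}s_n(\eta,\omega)
 \le\bar F_N(\eta)+\bar G_N(\omega)\le c(\eta,\omega).
\]
Put $G=\limsup\bar G_N$, and replace the value $+\infty$ by $-\infty$
in $F$ and in $G$. Then $(F,G)$ is a pair of potentials.
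\end{proof}

Finite processes have the concentration property. Indeed, outside a
set of small probability, configurations with the same number of
points are at bounded distance from each other.

We say that $\mu$ is conditionally regular if, for every open ball
$\Lambda$, the law of the points in $\Lambda$, given their number and
the configuration outside, is absolutely continuous. We write
$\nabla^\Gamma_xF(\eta)$ for the gradient of $F$ with respect to the
position of the point $x$ of $\eta$. Once potentials exist, the
argument of \cite[Section 4]{Dec08} gives the gradient form. We recall
it for completeness.

\begin{lemma}\label{lem:grad}
If $\mu$ is conditionally regular and $(\mu,\nu)$ has potentials
$(F,G)$, then $F$ has a $c$-concave version for which
$\eta\mapsto\sum_{x\in\eta}\varepsilon_{x-\nabla^\Gamma_xF(\eta)}$ is
an optimal map.
\end{lemma}

\begin{proof}
Replace $F$ by $\inf_\omega(c(\cdot,\omega)-G(\omega))$, which is
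equal to it a.s. For fixed $\zeta$ and $n$, the function
$x\mapsto F(\zeta+\sum_{i\le n}\varepsilon_{x_i})-\|x\|^2/2$ is an
infimum of affine functions on $X^n$. It is therefore differentiable
at Lebesgue almost every point where it is finite. By conditional
regularity, $F$ is a.s.\ differentiable with respect to the points in
any given ball. Suppose that
$F(\eta)+G(\omega)=c(\eta,\omega)<\infty$ and that a best matching
sends these points $x_i$ to $y_i$. Up to a constant, the function
$x'\mapsto\frac12\sum_i\|x_i'-y_i\|^2$ touches $F$ from above at
$x'=x$. Hence $\nabla^\Gamma_{x_i}F(\eta)=x_i-y_i$.
\end{proof}

\section{Stationary point processes}
\label{sec:stat}

Let $\theta_x\eta$ be the translate of $\eta$ by $-x$. We now assume
that $\mu$ is invariant and ergodic under $(\theta_x,\ x\in X)$. The
translations preserve $d$, hence also $\I$.

A function $F$ is local if, for some $r$, it depends only on the
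restriction of the configuration to $\Lambda_r$. A local function is
$\ell$-Lipschitz if and only if all the functions
$x\mapsto F(\sum_{i\le n}\varepsilon_{x_i})$ are $\ell$-Lipschitz on
$X^n$, and it is then Borel. We denote by $\Lip$ the space of bounded
local Lipschitz functions, and by $\Sm$ the subspace for which these
functions on $X^n$ are smooth. For $F\in\Lip$, put
\[
 |\nabla F|_\delta(\eta)=\sup_{0<d(\eta,\omega)\le\delta}
 \frac{|F(\omega)-F(\eta)|}{d(\eta,\omega)},
 \qquad |\nabla F|=\lim_{\delta\downarrow0}|\nabla F|_\delta ,
\]
with $\sup\emptyset=0$. These functions are bounded and universally
measurable. For $F\in\Sm$, we have
$|\nabla F|^2(\eta)=\sum_{x\in\eta}\|\nabla^\Gamma_xF(\eta)\|^2$. The
Poincar\'e inequality is
\begin{equation}\label{eq:P}
 \E\bigl[\Var(F\,|\,\I)\bigr]\le C\,\E\bigl[|\nabla F|^2\bigr].
\end{equation}

Stationarity enters the proof of the main theorem only through the
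following lemma, which is the analogue of the main result of
\cite{GRS15}. No mixing is needed.

\begin{lemma}\label{lem:CtoP}
If $\alpha(R)<1/288$, then \eqref{eq:P} holds on $\Lip$ with $C=4R^2$.
\end{lemma}

\begin{proof}
Let $F\in\Lip$ depend only on $\Lambda_r$. Put $Y=F-\E[F\,|\,\I]$,
$\sigma=\|Y\|_2$ and $g=|\nabla F|_\delta$. It is enough to prove that
$\sigma\le2R\|g\|_2$ for every $\delta>0$. Assume the contrary.

For each $N$, we can find points $z_1,\dots,z_N$, at mutual distances
larger than $2r+R$, such that, as $N\to\infty$,
\begin{equation}\label{eq:avg}
 \frac1N\sum_{i=1}^N h\circ\theta_{z_i}\longrightarrow\E h
 \quad\text{in }L^2(\mu),\quad\text{for }h=Y^2\text{ and }h=g^2 .
\end{equation}
Indeed, draw them independently and uniformly in $[0,T]^k$ and let
$T\to\infty$. They are separated with probability tending to one. By
the mean ergodic theorem, the mean square error in \eqref{eq:avg} is
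in the limit at most $\|h\|_\infty^2/N$.

For $e\in\{-1,1\}^N$, let $S_e=N^{-1/2}\sum_ie_i\,Y\circ\theta_{z_i}$.
Let $m_e$ be a conditional median of $S_e$ given $\I$, and
$Z_e=S_e-m_e$. We have $\E[S_e\,|\,\I]=0$ and
$m_e^4\le2\E[S_e^4\,|\,\I]$. Write $\bar\E$ for the expectation over
$\eta$ and over uniform signs $e$. Then
$\bar\E Z_e^2\ge\bar\E S_e^2=\sigma^2$ and, for $N$ large,
\[
 \bar\E Z_e^4\le24\,\bar\E S_e^4
 \le72\,\E\Bigl[\Bigl(\frac1N\sum_iY^2\circ\theta_{z_i}\Bigr)^2\Bigr]
 \le81\sigma^4 .
\]
By the Paley--Zygmund inequality, there is a choice of $e$ for which
\begin{equation}\label{eq:PZ}
 \mu(|Z_e|>\sigma/2)\ge\frac9{16}\cdot\frac1{81}=\frac1{144}.
\end{equation}

Now let $d(\eta,\omega)\le R$ and take a best matching. Let $d_i^2$ be
the sum of the squared lengths of the pairs having an endpoint in
$z_i+\Lambda_r$. No pair is counted twice, so $\sum_id_i^2\le R^2$.
Performing only the moves counted in $d_i$ turns $\eta$ into a
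configuration which agrees with $\omega$ on $z_i+\Lambda_r$. Hence
\[
 |F(\theta_{z_i}\omega)-F(\theta_{z_i}\eta)|\le g(\theta_{z_i}\eta)\,d_i
 \qquad\text{if }d_i\le\delta,
\]
and there are at most $R^2/\delta^2$ other indices. The
$\I$-measurable terms in $Z_e$ take the same value at $\eta$ and at
$\omega$. Therefore
\[
 |Z_e(\omega)-Z_e(\eta)|\le
 R\Bigl(\frac1N\sum_ig^2(\theta_{z_i}\eta)\Bigr)^{1/2}
 +\frac{2R^2\sup|F|}{\delta^2\sqrt N}.
\]
By \eqref{eq:avg} and our assumption, the right-hand side is at most
$\sigma/2$ for $\eta$ in a set whose measure tends to one. Lemma
\ref{lem:dev} and \eqref{eq:PZ} then give $1/144\le2\alpha(R)$, a
contradiction.
\end{proof}

For $f$ bounded and $t>0$, let
$Q_tf(\eta)=\inf_\omega(f(\omega)+d(\eta,\omega)^2/2t)$. In any
extended metric space, $Q_tf$ is bounded and Lipschitz, the map
$t\mapsto Q_tf(\eta)$ is locally Lipschitz on $(0,\infty)$, uniformly
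in $\eta$, and its right derivative satisfies
\begin{equation}\label{eq:HJ}
 \partial_t^+Q_tf\le-\tfrac12|\nabla Q_tf|^2 ,
\end{equation}
see \cite[Section 3]{AGS14}.

\begin{lemma}\label{lem:local}
If $f$ is bounded and local, then $Q_tf$ belongs to $\Lip$.
\end{lemma}

\begin{proof}
Suppose that $f$ depends only on $\Lambda_r$. Only the $\omega$ with
$d(\eta,\omega)\le D=(4t\sup|f|)^{1/2}$ matter in the infimum. Let
$\eta'$ agree with $\eta$ on $\Lambda_{r+D}$. In a best matching of
$\eta$ with such an $\omega$, the pairs with an endpoint in
$\Lambda_r$ start in $\Lambda_{r+D}$. Apply these moves to $\eta'$.
The result $\omega'$ agrees with $\omega$ on $\Lambda_r$, and
$d(\eta',\omega')\le d(\eta,\omega)$. Hence
$Q_tf(\eta')\le Q_tf(\eta)$, with equality by symmetry.
\end{proof}

\begin{lemma}\label{lem:PtoC}
If \eqref{eq:P} holds on $\Sm$, then $\alpha(R)\le2C/R^2$.
\end{lemma}

\begin{proof}
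Let $A,B$ be compact, with $d>R$ on $A\times B$. Let $A_r$ be the set
of the configurations which agree on $\Lambda_r$ with an element of
$A$. If $\omega_r\in A_r$ and $r\to\infty$, a subsequence of
$(\omega_r)$ converges to a point of $A$. Since $B$ is compact and $d$
is lower semicontinuous, it follows that $d>R$ on $A_r\times B$ for
some $r$. The function $F=R\wedge d(\cdot,A_r)$ is $1$-Lipschitz,
vanishes on $A$ and is equal to $R$ on $B$. It is local by Lemma
\ref{lem:local}, since $F^2=Q_{1/2}(R^2\car_{A_r^c})$.

Displace the points of $\eta$ independently, according to a smooth
density supported in $\Lambda_\epsilon$, and average $F$ over the
displacements. This gives $1$-Lipschitz functions of $\Sm$, which
converge boundedly to $F$ as $\epsilon\to0$. Hence
$\E[\Var(F\,|\,\I)]\le C$. On the other hand
$s^2+(R-s)^2\ge R^2/2$ for all $s$, so that
$\E[\Var(F\,|\,\I)]\ge R^2m(A,B)/2$.
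\end{proof}

For finite distances, the next estimate is known
\cite{Din15,Liu20}. We use the usual interpolation (compare
\cite{Pey18}), after a localization.

\begin{lemma}\label{lem:chi}
If \eqref{eq:P} holds on $\Lip$, then $W(L)\le2\sqrt C\,\|L-1\|_2$ for
every density $L\in L^2(\mu)$ such that $\E[L\,|\,\I]=1$.
\end{lemma}

\begin{proof}
Let $(F,G)$ be bounded, continuous and admissible. The functions
\[
 f_r(\eta)=\sup\{-F(\omega):\ \omega=\eta\text{ on }\Lambda_r\}
\]
are local and universally measurable, and they decrease to $-F$. Put
$q_t=Q_tf_r$, so that $q_t\le f_r$ and $G\le q_1$. For $0<t\le1$, let
$L_t=(1-t)^2+(1-(1-t)^2)L$ and $y_t=(1-t)\|\,|\nabla q_t|\,\|_2$. By
\eqref{eq:HJ}, Lemma \ref{lem:local} and \eqref{eq:P},
\begin{align*}
 \partial_t^+\E[q_tL_t]
 &\le-\tfrac12y_t^2+2(1-t)\,\E\bigl[(q_t-\E[q_t\,|\,\I])(L-1)\bigr]\\
 &\le-\tfrac12y_t^2+2\sqrt C\,y_t\|L-1\|_2\le2C\|L-1\|_2^2 .
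\end{align*}
Integrating, we get $\E[GL]\le\E f_r+2C\|L-1\|_2^2$. Let $r\to\infty$
and take the supremum over $(F,G)$.
\end{proof}

\begin{lemma}\label{lem:L2}
Assume that $W(L)\le b\|L-1\|_2$ for all bounded densities with
$\E[L\,|\,\I]=1$. If $w=W(\mu,\nu)$ is finite, there are potentials
with $\|F\|_2\le bw$ and $G\in L^1(\nu)$.
\end{lemma}

\begin{proof}
Take $2^{-n}$-optimal pairs $(F_n,G_n)$ with $\E[F_n\,|\,\I]=0$. For
$|h|\le1$ and $0<t\le1/2$, consider the density
$L=1+t(h-\E[h\,|\,\I])$. We have $W(L\mu,\nu)\le w+tb\|h\|_2$, and so
\begin{align*}
 t\,\E[F_nh]=\E[F_n(L-1)]&\le\T(L\mu,\nu)-\T(\mu,\nu)+2^{-n}\\
 &\le tbw\|h\|_2+\tfrac12t^2b^2\|h\|_2^2+2^{-n}.
\end{align*}
The choice $t=1/2$, $h=\car_A\operatorname{sign}F_n$ shows that
$(F_n)$ is uniformly integrable. Let $F$ be a weak limit in $L^1(\mu)$
of a subsequence. Letting $n\to\infty$ and then $t\to0$, we get
$\E[Fh]\le bw\|h\|_2$. Hence $\|F\|_2\le bw$.

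Let $\gamma$ be optimal. By Mazur's lemma, after taking convex
combinations of the pairs and a further subsequence, $F_n\to F$
$\mu$-a.s.\ and $F_n(\eta)+G_n(\omega)\to c(\eta,\omega)$
$\gamma$-a.s. Then $\liminf F_n$ and $\limsup G_n$, with $+\infty$
replaced by $-\infty$, are potentials. The second one is integrable
because $c$ and $F$ are $\gamma$-integrable.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
For a stationary ergodic point process $\mu$ on $\R^k$, the following
are equivalent.
\begin{enumerate}[(a)]
\item $(\mu,\nu)$ has potentials whenever $W(\mu,\nu)$ is finite.
\item $(\mu,\nu)$ has potentials $F\in L^2(\mu)$, $G\in L^1(\nu)$
whenever $W(\mu,\nu)$ is finite.
\item $W(\mu,L\mu)$ is finite for every bounded density $L$ with
$\E[L\,|\,\I]=1$.
\item The Poincar\'e inequality \eqref{eq:P} holds on $\Sm$ for some
finite $C$.
\end{enumerate}
If they hold, there is a constant $b$ such that
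\[
 W(\mu,L\mu)\le b\,\|L-1\|_2\qquad\text{and}\qquad\|F\|_2\le b\,W(\mu,\nu),
\]
for every density $L$ with $\E[L\,|\,\I]=1$ and for a suitable choice
of $F$ in (b). If they fail, then for every $\kappa\in(0,1/2]$ and
every $L$ outside a meagre subset of $\D_\kappa$, the pair
$(\mu,L\mu)$ has no potentials.
\end{theorem}

\begin{proof}
Clearly (b) implies (a). Each of (a) and (c) implies the concentration
property by Theorem \ref{thm:generic}, and so does (d) by Lemma
\ref{lem:PtoC}. Conversely, assume this property and choose $R$ with
$\alpha(R)<1/288$. Lemmas \ref{lem:CtoP}, \ref{lem:chi} and
\ref{lem:L2} give in turn (d), (c) and (b), with $b=4R$. The last
assertion is Theorem \ref{thm:generic}.
\end{proof}

\subsection{Example: two Poisson processes}

Between two finite Poisson processes of the same mass, the optimal map
moves each point by the optimal map between the intensities, and the
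potential is a sum over the points \cite[Section 4.1]{Dec08}. In the
following example the first statement survives, while the sum admits
no renormalization.

\begin{theorem}\label{thm:poisson}
Let $\varphi(x)=\epsilon(1+\|x\|^2)^{-k/4}$, where $\epsilon\in(0,1]$
is so small that the Hessian of $\varphi$ has norm at most $1/2$, and
let $t=\Id-\nabla\varphi$. Let $\mu$ be the Poisson process of unit
intensity and let $\nu$ be its image under
$t^\Gamma:\eta\mapsto\sum_{x\in\eta}\varepsilon_{t(x)}$. Then
$\T(\mu,\nu)=\frac12\int\|\nabla\varphi\|^2\dd x$ is finite, the map
$t^\Gamma$ induces the unique optimal measure, and $(\mu,\nu)$ has no
potentials.
\end{theorem}

\begin{proof}
The map $t$ is a diffeomorphism of $X$. The norm of $\nabla\varphi$ is
bounded by $g(x)=k(1+\|x\|^2)^{-k/4-1/2}$, which is radial, decreasing
and square integrable. In particular, the cost of $t^\Gamma$ is the
finite number in the statement.

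Take any coupling of finite cost and select best matchings
measurably. Write their pairs as $(x,t(z))$, and let $q$ be the
intensity measure of the pairs $(x,z)$. Both marginals of $q$ are the
Lebesgue measure, and $\|x-z\|$ belongs to $L^2(q)$. Since $\varphi$
is radial,
\[
 |\varphi(x)-\varphi(z)|\le\|x-z\|\,(g(x)+g(z))\in L^1(q).
\]
Approximating $\varphi$ by the compactly supported functions
$(\varphi-1/n)^+$, we get $\int(\varphi(x)-\varphi(z))\dd q=0$ by
dominated convergence. The function
$x\mapsto\frac12\|x-t(z)\|^2-\varphi(x)$ is strictly convex and has a
critical point at $z$. Thus
\[
 \tfrac12\|x-t(z)\|^2\ge\tfrac12\|\nabla\varphi(z)\|^2+\varphi(x)-\varphi(z),
\]
with equality only if $x=z$. Integration with respect to $q$ proves
optimality and uniqueness.

Suppose that potentials exist, and let $F$ be as in Lemma
\ref{lem:grad}. The case of equality above shows that the best
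matching sends $x$ to $t(x)$, so that
$\nabla^\Gamma_xF(\eta)=\nabla\varphi(x)$ a.s. Let $\Lambda$ be the
interior of $\Lambda_r$. For almost every outside configuration
$\zeta$, the function $F(\zeta+\sum_{i\le n}\varepsilon_{x_i})$ is
semiconcave and a.e.\ finite on $\Lambda^n$, hence locally Lipschitz.
It therefore differs from $\sum_i\varphi(x_i)$ by a constant.

Obtain $\eta'$ from $\eta$ by replacing each point $x_i\in\Lambda$ by
an independent uniform point $x_i'$ of $\Lambda$. Then $\eta'$ has law
$\mu$, so the variables
$F(\eta)-F(\eta')=\sum_i(\varphi(x_i)-\varphi(x_i'))$ are tight as
$r\to\infty$. At $s\in(0,1]$, their characteristic function is
\begin{multline*}
 \exp\Bigl(-\frac1{|\Lambda|}\iint_{\Lambda^2}
 \bigl(1-\cos s(\varphi(x)-\varphi(x'))\bigr)\dd x\dd x'\Bigr)\\
 \le\exp\Bigl(-\frac{s^2}2\Bigl[\int_\Lambda\varphi^2
 -\frac1{|\Lambda|}\Bigl(\int_\Lambda\varphi\Bigr)^2\Bigr]\Bigr).
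\end{multline*}
The first term in the bracket grows like $\log r$ and the second is
bounded. The characteristic function thus tends to $0$ on $(0,1]$,
which contradicts tightness.
\end{proof}

\section{Tail trivial point processes}
\label{sec:tail}

We first check that the conditioning on $\I$ is vacuous for tail
trivial processes. A related statement, for number rigid processes, is
proved in \cite{Suz24}.

\begin{lemma}\label{lem:tail}
If $\mu$ is stationary and ergodic, every set of $\I$ is a.s.\ equal
to a tail event.
\end{lemma}

\begin{proof}
Let $I\in\I$ and let $\Lambda$ be a ball. For $j\ge1$, put
$J_j=\{\eta:\ \car_I(\eta+j\varepsilon_0)\ne\car_I(\eta)\}$. Let
$p_j(\eta)$ be the probability that resampling $\eta$ in $\Lambda$,
conditionally on the outside, raises the number of points by $j$. Let
$\eta^x$ be obtained by resampling in $x+\Lambda$. If this adds
$j\ge0$ points, then $d(\eta^x,\eta+j\varepsilon_0)$ is finite. The
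pair $(\eta,\eta^x)$ being exchangeable,
\[
 {\mathbf P}\bigl(\car_I(\eta)\ne\car_I(\eta^x)\bigr)
 =2\sum_{j\ge1}\E[\car_{J_j}\;p_j\circ\theta_x].
\]
Approximating $I$ by local events, we see that the left-hand side
tends to $0$ as $\|x\|\to\infty$. Averaging over $x$, the ergodic
theorem gives $\mu(J_j)\,\E p_j=0$ for every $j$. The right-hand side
therefore vanishes at $x=0$. This means that $\car_I$ is a.s.\ a
function of the configuration outside $\Lambda$, and $\Lambda$ is
arbitrary.
\end{proof}

A process is number rigid if the number of points in any bounded Borel
set is a.s.\ determined by the configuration outside \cite{GP17}.
Testing \eqref{eq:P} on linear statistics is a standard device (see
for instance \cite{Suz26}). Through Theorem \ref{thm:main}, it now
gives obstructions to the existence of potentials.

\begin{theorem}\label{thm:obstruction}
Let $\mu$ be stationary and ergodic, with intensity
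$\lambda\in(0,\infty)$. Assume that $(\mu,\nu)$ has potentials
whenever $W(\mu,\nu)$ is finite.
\begin{enumerate}[(a)]
\item If $k\le2$, then $\mu$ is number rigid.
\item If $\mu$ is tail trivial, then $k\ge2$ and, for some finite $C$,
\begin{equation}\label{eq:hyper}
 \Var\eta(\varphi)\le C\lambda\int\|\nabla\varphi\|^2\dd x
 \qquad\text{for all }\varphi\in{\mathcal C}_c^\infty(X).
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:main}, \eqref{eq:P} holds on $\Sm$. Take
$\psi\in{\mathcal C}_c^\infty(X)$ equal to $1$ on the support of
$\varphi$. Let $\chi$ be a smooth cutoff, equal to $1$ on $[0,1]$ and
to $0$ on $[2,\infty)$, and let $h$ be smooth, bounded and
$1$-Lipschitz, with $h(0)=0$. The function
$h(\eta(\varphi))\,\chi(\eta(\psi^2)/M)$ belongs to $\Sm$, and the
gradient of its second factor is uniformly $O(M^{-1/2})$. Let
$M\to\infty$, and then let $h$ tend to the identity. Since
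$\eta(\varphi)$ is integrable, Fatou's lemma gives
\begin{equation}\label{eq:linear}
 \bigl\|\eta(\varphi)-\E[\eta(\varphi)\,|\,\I]\bigr\|_2^2
 \le C\lambda\int\|\nabla\varphi\|^2\dd x .
\end{equation}

For (a) we argue as in \cite{GP17}. If $k\le2$ and $\Lambda$ is
bounded, there are test functions $\varphi_n$, equal to $1$ on
$\Lambda$, with $\int\|\nabla\varphi_n\|^2\to0$. By
\eqref{eq:linear}, $\eta(\Lambda)$ is the limit in probability of
$\E[\eta(\varphi_n)\,|\,\I]-\eta(\varphi_n\car_{\Lambda^c})$. By Lemma
\ref{lem:tail}, these are a.s.\ functions of the configuration outside
$\Lambda$.

If $\mu$ is tail trivial, then $\I$ is trivial and \eqref{eq:linear}
is \eqref{eq:hyper}. It remains to exclude $k=1$, which we do by the
argument of \cite{AGL01}. Apply \eqref{eq:hyper} to indicators of
intervals, smoothed over a unit length at both ends. It follows that
$N_x=\eta((0,x])-\lambda x$ is bounded in $L^2(\mu)$ for $x>0$. Let
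$Z$ be a weak limit point of $T^{-1}\int_0^TN_y\dd y$ as $T\to\infty$.
From $N_{x+y}=N_x+N_y\circ\theta_x$ we get $N_x=Z-Z\circ\theta_x$.
Since $\eta((0,x])$ is an integer,
$e^{2\pi iZ}\circ\theta_x=e^{2\pi i\lambda x}e^{2\pi iZ}$. This is
impossible, because a stationary tail trivial process is mixing.
\end{proof}

Inequality \eqref{eq:hyper} says that the variance of a smooth linear
statistic at scale $s$ is $O(s^{k-2})$, against $s^k$ for a Poisson
process.

\begin{corollary}\label{cor:negative}
Let $\mu$ be one of the following:
\begin{enumerate}[i)]
\item a stationary tail trivial process on $\R$, of finite positive intensity;
\item a homogeneous Poisson process on $\R^k$, of positive intensity;
\item a determinantal process on $\R^k$ with kernel $K(x-y)$, where
the Fourier transform $\widehat K$ is integrable, takes its values in
$[0,1]$ and is not a.e.\ zero.
\end{enumerate}
Then, for every $\kappa\in(0,1/2]$ and every $L$ outside a meagre
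subset of $\D_\kappa$, the pair $(\mu,L\mu)$ has no potentials.
Moreover, some density $L$ with $\|L-1\|_\infty\le\kappa$ satisfies
$W(\mu,L\mu)=\infty$.
\end{corollary}

\begin{proof}
All these processes are tail trivial; see \cite{OO18,Lyo18} for iii).
By Theorems \ref{thm:generic} and \ref{thm:converse}, it is enough to
show that the conclusion of Theorem \ref{thm:obstruction}(b) fails.
This is immediate in case i). In case ii), it follows by dilation from
$\Var\eta(\varphi)=\lambda\int\varphi^2$. In case iii), put
$\widehat K_\xi=\widehat K(\cdot+\xi)$. Then
$\Var\eta(\varphi)=\int|\widehat\varphi|^2S$, where the continuous
even function $S$ satisfies
\[
 2S(\xi)=\int\bigl(\widehat K+\widehat K_\xi-2\widehat K\widehat K_\xi\bigr)
 \ge\int|\widehat K_\xi-\widehat K|=:D(\xi).
\]
Inequality \eqref{eq:hyper} would give $S(\xi)=O(\|\xi\|^2)$. As $D$
is subadditive, we would have $D(\xi)\le nD(\xi/n)\to0$. The
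integrable function $\widehat K$ would then be constant, hence zero.
\end{proof}

The restriction $k\ge2$ and the order $s^{k-2}$ are attained in the
plane.

\begin{corollary}\label{cor:ginibre}
Let $\mu$ be the infinite Ginibre process. Every density in $L^2(\mu)$
is at finite distance from $\mu$. For every $\nu$ at finite distance,
there is a $c$-concave $F\in L^2(\mu)$ such that
$\eta\mapsto\sum_{x\in\eta}\varepsilon_{x-\nabla_x^\Gamma F(\eta)}$ is
an optimal map from $\mu$ to $\nu$.
\end{corollary}

\begin{proof}
Consider on ${\mathbf C}^n$ the probability density proportional to
$\prod_{i<j}|z_i-z_j|^2e^{-\sum_i|z_i|^2}$. By \cite{Suz26,Cha26}, it
satisfies the Poincar\'e inequality with constant $1/2$ for real
symmetric functions, whatever $n$ is. These processes converge to
$\mu$ in total variation on bounded sets. For $F\in\Sm$, both $F$ and
$|\nabla F|^2$ are bounded and local, so \eqref{eq:P} holds for $\mu$.
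This measure is stationary, tail trivial \cite{OO18,Lyo18} and
conditionally regular \cite{GP17}. Apply Theorem \ref{thm:main} and
Lemmas \ref{lem:tail} and \ref{lem:grad}.
\end{proof}

\begin{rem}
We do not know whether, for $k\ge3$, some stationary tail trivial
process of finite positive intensity satisfies the conditions of
Theorem \ref{thm:main}.
\end{rem}

\end{document}
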